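\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newenvironment{Proof}{\par\noindent\emph{Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}
\baselineskip=18pt

\title{LP Decoding of Reed--Muller and Polar Codes\\ Is Asymptotically Optimal at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimum pseudo-weight and the minimum pseudo-codewords of the binary Reed--Muller codes $\RM(r,m)$, $0\le r\le m-2$, described by all their minimum-weight parity checks. The minimum pseudo-weight equals the minimum distance $d$, and only multiples of minimum codewords attain it. Hence, on the Gaussian channel, the ratio of the error probabilities of linear programming (LP) decoding and maximum-likelihood decoding tends to 1 as the signal-to-noise ratio (SNR) grows. We then show that every other minimal pseudo-codeword has pseudo-weight above $(1+\eps)d$ for an absolute constant $\eps>0$, and that $O(d^2\log n)$ suitably sampled redundant checks are enough for this, where $n=2^m$. The error ratio is exponentially close to 1 once the SNR exceeds a constant times $r+1$, whatever the length. Every polar code with Ar{\i}kan's kernel also has a parity-check matrix with $O(d^2\log n)$ redundant rows for which LP decoding is asymptotically optimal. The proofs rest on a weighted form of the Bose--Burton theorem. It also shows that the multi-step majority-logic bound is a lower bound on the pseudo-weight for the binary point-flat codes of Euclidean and projective geometries of even order.
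\end{abstract}

{\bf Index Terms:}\quad Reed--Muller codes, polar codes, finite geometry codes, linear programming (LP) decoding, pseudo-weight, pseudo-codeword redundancy.

\section{Introduction}

The linear programming (LP) decoder of Feldman, Wainwright and Karger \cite{fwk} replaces the convex hull of a binary linear code by a polytope built from a parity-check matrix $H$. Its errors are caused by the pseudo-codewords of $H$ \cite{kv03}. On the additive white Gaussian noise (AWGN) channel, LP decoding is called \emph{asymptotically optimal} if its error probability, divided by that of maximum-likelihood (ML) decoding, tends to 1 as the signal-to-noise ratio (SNR) grows. Xia and Fu \cite{xf} proved this property for codes whose minimum distance meets the tree bound or the Kashyap--Vardy bound. They asked whether every code has a parity-check matrix with this property, and how few rows such a matrix can have.

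Zumbr\"agel, Skachek and Flanagan \cite{zsf} showed that most long codes of a fixed rate have no such matrix. The question is therefore which of the important code families do. Positive results are known for the codes in \cite{xf}, for codes from finite planes \cite{smv}, and for the codes whose LP relaxation is exact \cite{kas}. Equality of minimum pseudo-weight and minimum distance is known for some further codes, including short codes, cyclic codes that meet an eigenvalue bound, and codes with repeated coordinates \cite{glwz}, \cite{zsf}. The scarcity of interesting examples is pointed out in \cite[Section II-E]{zsf}.

Reed--Muller codes are a natural test case. Schwartz and Vardy \cite{sv} and Etzion \cite{etz} studied the corresponding question on the erasure channel. Kelley and Sridhara \cite{ks} introduced it for the binary symmetric channel (BSC), with Reed--Muller codes among their examples; we have not been able to compare their bounds with our statements about the BSC. On the AWGN channel, Santi, H\"ager and Pfister \cite{shp} found by simulation that LP decoding of $\RM(2,5)$ with minimum-weight checks is very close to ML decoding. However, the general lower bounds of \cite{vk04}, \cite{xf}, \cite{zsf} fall short of the minimum distance $d$ of $\RM(r,m)$ for all $1\le r\le m-2$. When $r$ and $d$ are large they give only about $d/2$. We know of no better earlier bound for the whole family.

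In this paper we prove that LP decoding is asymptotically optimal for all Reed--Muller codes and all polar codes, with suitable parity-check matrices having $O(d^2\log n)$ redundant rows. For Reed--Muller codes we also prove a gap of order $d$ in the pseudo-weight spectrum, and we find, up to a constant factor, the SNR at which LP and ML decoding begin to agree uniformly in the length. The small matrices are chosen at random, and our absolute constants are far from practical values.

Section 2 fixes the notation. Section 3 states the results and gives examples. Section 4 contains the proofs, and Section 5 lists some questions that remain open.

\section{Preliminaries}

Let $C$ be a binary $[n,k,d]$ linear code with $A_d$ codewords of weight $d$, called \emph{minimum codewords}. A parity-check matrix $H$ of $C$ may have dependent rows. For $\x\in\mathbb{R}^n$ and a set $S$ of coordinates, write $\x(S)=\sum_{i\in S}x_i$. Let $S^c$ be the complement of $S$ and $\one_S$ its incidence vector. Put $u_+=\max\{u,0\}$.

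\begin{Definition}
The fundamental cone $K(H)$ consists of the vectors $\x\ge\mathbf 0$ such that
\begin{equation}\label{cone}
x_a\le \x(F\setminus\{a\})
\end{equation}
whenever $F$ is the support of a row of $H$ and $a\in F$. Its elements are the pseudo-codewords. A non-zero pseudo-codeword is minimal if it spans an extreme ray of $K(H)$.
\end{Definition}

\begin{Definition}
The pseudo-weight of a non-zero $\x\ge \mathbf 0$ is $w_P(\x)=\|\x\|_1^2/\|\x\|_2^2$. Its least value on $K(H)\setminus\{\mathbf 0\}$ is $d_P(H)$. The vectors attaining this value are the minimum pseudo-codewords, and $B_P(H)$ is the number of rays that they span.
\end{Definition}

Every non-zero pseudo-codeword is a sum of minimal ones. On $K(H)$ the norm $\|\cdot\|_1$ is additive, while the triangle inequality for $\|\cdot\|_2$ is strict for non-proportional vectors. So minimum pseudo-codewords are minimal.

On a symmetric channel we may assume that the zero codeword is sent. Let $\boldsymbol\lambda$ be a positive multiple of the log-likelihood ratio vector. LP decoding \emph{succeeds}, meaning that the sent word is the unique optimum, exactly when $\langle\boldsymbol\lambda,\x\rangle>0$ for all non-zero $\x\in K(H)$ \cite{fwk}. On the BSC with error set $E$, this condition reads $\x(E)<\x(E^c)$. On the AWGN channel with SNR $\rho$ we take $\lambda_i=1+z_i/\sqrt\rho$, where the $z_i$ are independent standard normal variables, and we write $P_{LP}$ and $P_{ML}$ for the block error probabilities. LP decoding is asymptotically optimal exactly when $d_P(H)=d$ and $B_P(H)=A_d$; see \cite{xf}. The decoder runs in time polynomial in the size of $H$ \cite{fwk}.

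The coordinates of $\RM(r,m)$ are the $n=2^m$ points of $\F_2^m$. We use the following facts from \cite[Chapter 13]{ms}. The minimum distance is $d=2^{m-r}$, and the minimum codewords are the incidence vectors of the $(m-r)$-flats. For $r<m$, the minimum codewords of the dual code are the incidence vectors of the $(r+1)$-flats, and they span the dual code. Let $H_{r,m}$ be the matrix that has all of them as rows.

A \emph{polar code} \cite{ari} is the span of any non-empty set of rows of the $m$-th Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. After relabelling the coordinates, it is the span of a set of monomial functions on $\F_2^m$.

Finally, let $\theta_j=1+q+\cdots+q^j$ be the number of points of $PG(j,q)$. The Bose--Burton theorem \cite{bb} says the following for $1\le\ell\le m-1$. A point set of $PG(m-1,q)$ that meets every subspace of codimension $\ell$ has at least $\theta_\ell$ points, and it has exactly $\theta_\ell$ points only if it is a subspace of projective dimension $\ell$.

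\section{Main Results}

Let $q$ be a power of 2 and $1\le\ell\le m-1$. Consider the binary code whose parity checks are all the $(m-\ell)$-flats of $EG(m,q)$ or of $PG(m,q)$. Multi-step majority-logic decoding shows that its minimum distance is at least
\[
d_M=1+\theta_\ell=2+q+q^2+\cdots+q^\ell .
\]
Xia and Fu \cite{xf2} proved the same bound for the stopping distance. Our first theorem extends it to all pseudo-codewords.

\begin{Theorem}\label{th1}
Let $q$ be a power of $2$ and $1\le\ell\le m-1$. Let the rows of $H$ be the incidence vectors of all $(m-\ell)$-flats of $EG(m,q)$, or of $PG(m,q)$.
\begin{itemize}
\item[{\rm(i)}] Every non-zero $\x\in K(H)$ has $w_P(\x)\ge d_M$. Equality holds exactly for the positive multiples of codewords of weight $d_M$.
\item[{\rm(ii)}] On the BSC, LP decoding corrects every pattern of fewer than $d_M/2$ errors.
\end{itemize}
\end{Theorem}

For $EG(m,2)$ and $\ell=m-r-1$ we have $H=H_{r,m}$ and $d_M=2^{m-r}$. This gives the next corollary.

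\begin{Corollary}\label{co1}
For $0\le r\le m-2$, the code $\RM(r,m)$ satisfies $d_P(H_{r,m})=d$ and $B_P(H_{r,m})=A_d$. Thus LP decoding with $H_{r,m}$ is asymptotically optimal. On the BSC it corrects every pattern of fewer than $d/2$ errors.
\end{Corollary}

\begin{Remark}\label{re1}
\emph{Put $w=2^{r+1}$. For $H_{r,m}$, the column-intersection argument of \cite{xf} and the eigenvalue bound of \cite{vk04} both give $1+(n-1)/(w-1)$. As in \cite[Lemmas 3.1 and 3.4]{zsf}, every vector with entries in $\{1,w-1\}$ is a pseudo-codeword for every parity-check matrix of $\RM(r,m)$, because all non-zero rows have weight at least $w$. This has two consequences. First, $(w-1,1,\ldots,1)$ has $\|\x\|_1/\|\x\|_\infty=1+(n-1)/(w-1)$. So for $r\ge1$, Corollary \ref{co1} cannot be proved by bounding only the largest coordinate, which is the method of \cite{xf}. Second, putting $w-1$ on the error set shows that every pattern of more than $d/2$ errors defeats the LP decoder.}
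\end{Remark}

\begin{Example}
\emph{The $[32,16,8]$ code $\RM(2,5)$ and the $[128,64,16]$ code $\RM(3,7)$ were simulated in \cite{shp}. The earlier bound on $d_P(H_{r,m})$ is about $5.43$ for the first and $9.47$ for the second. By Corollary \ref{co1} the true values are $8$ and $16$, with $B_P=620$ and $B_P=94488$.}
\end{Example}

\begin{Example}
\emph{The projective codes in Theorem \ref{th1} have $d=(q+2)q^{\ell-1}$ \cite{ckr}. If $q=2$ or $\ell=1$, then $d=d_M$ and LP decoding is asymptotically optimal. In all cases $d_M\ge q^{\ell+1}/(q-1)$, and so $d_P(H)/d\ge q^2/((q-1)(q+2))\ge 8/9$.}
\end{Example}

For $r$ near $m/2$, the matrix $H_{r,m}$ has $n^{\Theta(\log n)}$ rows. The next theorem shows that polynomially many rows suffice. It also separates the minimum codewords from all other minimal pseudo-codewords by a fixed factor, so the pseudo-weight spectrum gap of \cite{smv} is at least a constant times $d$. Throughout the paper,
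\[
\eps=10^{-8},
\]
and the constants implied by $O(\cdot)$ are absolute.

\begin{Theorem}\label{th2}
Let $0\le r\le m-2$. There is a set of $O(d^2\log n)$ rows of $H_{r,m}$ such that every parity-check matrix $H$ of $\RM(r,m)$ containing these rows has the following property.
\begin{itemize}
\item[{\rm(G)}] Every minimal pseudo-codeword $\x$ with $w_P(\x)\le(1+\eps)d$ is a multiple of a minimum codeword.
\end{itemize}
In particular, {\rm(G)} holds for $H_{r,m}$ and for a matrix with $n-k+O(d^2\log n)$ rows, and both have $d_P(H)=d$ and $B_P(H)=A_d$. A set of $O(d^6\log n)$ rows of $H_{r,m}$ guarantees in addition that LP decoding corrects every pattern of fewer than $d/2$ errors on the BSC.
\end{Theorem}

\begin{Remark}
\emph{The rows are the cosets of independent random subspaces, and the choice succeeds with probability at least $1-1/n$. For $d=4$, the order $\log n$ of the number of redundant rows is best possible. Indeed, $d_P(H)$ is at most the stopping distance, and stopping distance 4 already requires $2m-1=(n-k)+m-2$ rows \cite{etz}.}
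\end{Remark}

\begin{Corollary}\label{co2}
Let $0\le r\le m$, and let $C$ be an $[n,k,d]$ linear subcode of $\RM(r,m)$ with $d=2^{m-r}$. Then $C$ has a parity-check matrix for which LP decoding is asymptotically optimal. If $C^\perp$ is spanned by incidence vectors of flats, then $n-k+O(d^2\log n)$ rows suffice. Every polar code satisfies these hypotheses.
\end{Corollary}

Asymptotic optimality concerns one fixed code, and does not say how large the SNR has to be. Property (G) gives a bound that does not depend on the length.

\begin{Theorem}\label{th3}
{\rm(i)} There is an absolute constant $\kappa$ such that the following holds. If $0\le r\le m-2$, if $H$ is a parity-check matrix of $\RM(r,m)$ with property {\rm(G)}, and if $\rho\ge\kappa(r+1)$, then
\[
1\le \frac{P_{LP}}{P_{ML}}\le 1+e^{-\eps d\rho/8}.
\]
{\rm(ii)} Let $\rho=r$, $m\ge5r$ and $r\to\infty$. Then $P_{ML}\to0$ for $\RM(r,m)$, but $P_{LP}\to1$ for every choice of parity-check matrices.
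\end{Theorem}

Thus, for a fixed order $r$ and a fixed SNR $\rho\ge\kappa(r+1)$, the ratio $P_{LP}/P_{ML}$ tends to 1 exponentially fast in the length. By (ii), the condition on $\rho$ cannot be replaced by one that is sublinear in $r$.

\section{Proofs of the Main Results}

\subsection*{A. Proof of Theorem \ref{th1}}

Put $Q=q^\ell$. A random subspace of codimension $\ell$ carries on average at most a fraction $1/Q$ of any system of weights. The first lemma says that we can achieve this fraction while also avoiding any $\theta_{\ell-1}$ prescribed points. For zero-one weights it implies the Bose--Burton inequality.

\begin{Lemma}\label{lem1}
Let $m\ge\ell\ge1$. Let $\y$ be a non-negative weight function on the points of $PG(m-1,q)$, and let $S$ be a set of at most $\theta_{\ell-1}$ points. Then some subspace $V$ of codimension $\ell$ is disjoint from $S$ and satisfies $\y(V)\le \y(S^c)/Q$.
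\end{Lemma}

\begin{Proof}
Enlarging $S$ only strengthens the claim, so let $|S|=\theta_{\ell-1}$. We use induction on $m$. If $m=\ell$, take the empty subspace.

Let $m>\ell$, and let $v$ be a point of least weight in $S^c$. The lines through $v$ are the points of a quotient geometry $PG(m-2,q)$. Give such a line $L$ the weight $y'_L=\y(L\setminus\{v\})$. Choose a set $S'$ of exactly $\theta_{\ell-1}$ lines through $v$ that covers $S$. These lines contain exactly $q\theta_{\ell-1}-\theta_{\ell-1}=Q-1$ points outside $S\cup\{v\}$, and each of these points has weight at least $y_v$. Hence
\[
\y'(S'^c)\le \y(S^c)-Qy_v .
\]
Apply the induction hypothesis to $\y'$ and $S'$ to obtain $V'$, and let $V$ be the corresponding subspace through $v$. It has codimension $\ell$, it misses $S$, and
$\y(V)=y_v+\y'(V')\le \y(S^c)/Q$.
\end{Proof}

\begin{Lemma}\label{lem2}
Let $\x\in[0,1]^n$, and let $T$ index $t\ge1$ largest coordinates of $\x$. Then
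\[
\|\x\|_2^2\le \x(T)\max\{1,\|\x\|_1/t\}.
\]
\end{Lemma}

\begin{Proof}
Let $\alpha=\min_{i\in T}x_i$, so that $0\le\alpha\le\x(T)/t$. For $i\in T$ we have $(1-x_i)(x_i-\alpha)\ge0$, that is, $x_i^2\le x_i+\alpha(x_i-1)$. For $i\notin T$ we have $x_i^2\le\alpha x_i$. Summing gives $\|\x\|_2^2\le\x(T)+\alpha(\|\x\|_1-t)$, and the claim follows.
\end{Proof}

We now prove Theorem \ref{th1}. Put $t=1+\theta_{\ell-1}$, so that $t\le Q$ and $d_M=t+Q$. Scale a non-zero $\x\in K(H)$ so that its largest coordinate is $x_a=1$.

In both geometries, the lines through $a$ are the points of a $PG(m-1,q)$, and the $(m-\ell)$-flats through $a$ are its subspaces of codimension $\ell$. Let $T$ be a set of at most $t$ points that contains $a$. Apply Lemma \ref{lem1} with weights $y_L=\x(L\setminus\{a\})$, and with $S$ the set of lines through $a$ that meet $T\setminus\{a\}$. We obtain an $(m-\ell)$-flat $F$ through $a$ with $\x(F\setminus\{a\})\le\x(T^c)/Q$. By (\ref{cone}), $\x(T^c)\ge Q$. Each further point added to $T$ lowers $\x(T^c)$ by at most 1. Therefore
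\begin{equation}\label{tail}
\x(T^c)\ge\min\{Q,\;d_M-|T|\}\qquad\mbox{for every set $T$ containing $a$.}
\end{equation}

For (ii), let $0<|E|<d_M/2$, and let $T\ni a$ index $|E|$ largest coordinates. Since $d_M/2\le Q$, inequality (\ref{tail}) gives $\x(E)\le|E|<\x(T^c)\le\x(E^c)$.

For (i), let $T\ni a$ index $t$ largest coordinates. By (\ref{tail}), $\|\x\|_1\ge\x(T^c)\ge Q\ge t$. Lemma \ref{lem2} then gives
\[
w_P(\x)\ge\frac{t\|\x\|_1}{\x(T)}=t+\frac{t\,\x(T^c)}{\x(T)}\ge t+Q=d_M .
\]
Suppose that equality holds. Then $\x(T)=t$ and $\x(T^c)=Q$, so $\|\x\|_1=d_M=\|\x\|_2^2$. Hence $\x=\one_A$ for a set $A$ of $1+\theta_\ell$ points.

Fix any $b\in A$. By (\ref{cone}), every $(m-\ell)$-flat through $b$ contains a line that joins $b$ to another point of $A$. There are at most $\theta_\ell$ such lines. By the Bose--Burton theorem there are exactly $\theta_\ell$, and they form a subspace of the quotient geometry at $b$. In particular, each contains exactly one point of $A\setminus\{b\}$. An $(m-\ell)$-flat through $b$ therefore contains $1+\theta_j$ points of $A$ for some $j\ge0$. This number is even because $q$ is even. As $b$ was arbitrary, $\one_A$ is a codeword. Conversely, a codeword of weight $d_M$ has pseudo-weight $d_M$. \hfill$\Box$

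\subsection*{B. Proof of Theorem \ref{th2}}

From now on $q=2$, $G=\F_2^m$, $\mu=r+1$, $\ell=m-\mu\ge1$ and $Q=2^\ell=d/2$. Subspaces are vector subspaces, and $V$ denotes a uniformly random subspace of codimension $\ell$. A fixed non-zero vector lies in a uniformly random subspace of codimension $i$ with probability at most $2^{-i}$.

Lemma \ref{lem1} supplies one useful check, which a small matrix may not contain. We first show that useful checks are plentiful.

\begin{Lemma}\label{lem3}
Let $G$ be a binary vector space of dimension $\ell+\mu$, where $\mu\ge1$. Let $\y\ge\mathbf 0$ be indexed by $G$, with $y_0=0$, and let $0\in T\subseteq G$ with $|T|\le Q$. Then for every real $\tau$,
\[
\tau\le \y(T^c)/Q+2^{\mu+2}\,\E\,(\tau-\y(V))_+ .
\]
\end{Lemma}

\begin{Proof}
We may assume $|T|=Q$. By induction on $\mu$ we construct a random subspace $V^*$ of codimension $\ell$ with
\begin{equation}\label{mean}
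\E\,\y(V^*)\le\y(T^c)/Q .
\end{equation}
If $\mu=1$, take $V^*=\{0,v\}$ with $v$ uniform among the $Q$ elements of $T^c$.

Let $\mu\ge2$. Let $B$ consist of $|G|/2-Q$ elements of $T^c$ of least weight, and choose $v$ uniformly in $B$. At least $Q$ cosets of $\{0,v\}$ miss $B$. So we can form a set $T'$ of exactly $Q$ cosets by taking all those that meet $T$ and adding some that miss $B$. The union of these cosets consists of $T$ and a set $Z_v\subseteq T^c$, where $|Z_v|=Q$ and $Z_v\cap B\subseteq T+v$.

Let $\alpha=\max_{u\in B}y_u$. Put $h_u=\alpha-y_u$ for $u\in B$, and $h_u=0$ otherwise. Then $\mathbf h\ge\mathbf 0$, and $y_u\ge\alpha-h_u$ on $T^c$. Hence $\y(Z_v)\ge Q\alpha-\mathbf h(T+v)$, and
\begin{equation}\label{light}
\sum_{v\in B}\y(Z_v)\ge Q\alpha|B|-\sum_{u\in T}\mathbf h(u+B)\ge Q\alpha|B|-Q\,\mathbf h(B)=Q\,\y(B).
\end{equation}
In $G/\{0,v\}$, give each non-zero coset its total weight and the zero coset weight 0. The weight outside $T'$ is $\y(T^c)-\y(Z_v)$. Apply the construction to this quotient and $T'$, and let $V^*$ be the preimage of the result. Then
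\[
\E\,\y(V^*)\le \E\left[y_v+\frac{\y(T^c)-\y(Z_v)}{Q}\right],
\]
and (\ref{mean}) follows from (\ref{light}).

The construction picks one non-zero vector from each of $\mu$ successive quotients. If every pick were uniform among all non-zero vectors, the result would be distributed as $V$. In the quotient of size $2^jQ$, our pick is uniform on $(2^{j-1}-1)Q$ vectors if $j\ge2$, and on $Q$ vectors if $j=1$. So the probability of any outcome is at most
\[
2\prod_{j=2}^{\mu}\frac{2}{1-2^{1-j}}<2^{\mu+2}
\]
times its probability under the uniform law. Here we used $\prod_{i\ge1}(1-2^{-i})>1/4$. Consequently
$\tau-\y(T^c)/Q\le\E(\tau-\y(V^*))_+\le2^{\mu+2}\,\E(\tau-\y(V))_+$.
\end{Proof}

\begin{Definition}
A list $V_1,\ldots,V_R$ of subspaces of $G$ of codimension $\ell$ is an $\eta$-sample if
\begin{equation}\label{sample}
\left|\frac1R\sum_{i=1}^R\min\{1,\y(V_i)\}-\E\min\{1,\y(V)\}\right|\le\eta
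\end{equation}
for all $\y\ge\mathbf 0$ with $y_0=0$ and $\|\y\|_1\le4Q$. A matrix contains the sample if the incidence vectors of all cosets of all the $V_i$ are among its rows.
\end{Definition}

\begin{Lemma}\label{lem4}
Let $0<\eta\le1$ and $R\ge2^{12}\eta^{-2}Q\ln(2n)$. Then $R$ independent copies of $V$ form an $\eta$-sample with probability at least $1-1/n$.
\end{Lemma}

\begin{Proof}
Let $X$ be the supremum over $\y$ of the left side of (\ref{sample}), and let $\sigma_1,\ldots,\sigma_R$ be independent uniform signs. We use two standard inequalities \cite[Lemma 6.3 and Theorem 4.12]{lt}. By symmetrization,
\[
\E X\le\frac2R\,\E\sup_{\y}\Big|\sum_i\sigma_i\min\{1,\y(V_i)\}\Big| .
\]
The contraction principle says that $\E\sup_{\mathbf t}|\sum_i\sigma_i\phi(t_i)|\le2\,\E\sup_{\mathbf t}|\sum_i\sigma_it_i|$ when $\mathbf t$ ranges over a bounded set, $\phi$ is 1-Lipschitz and $\phi(0)=0$. Since $\|\y\|_1\le4Q$, we get
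\[
\E X\le\frac{16Q}{R}\,\E\max_{u\ne0}|X_u|,\qquad\mbox{where } X_u=\sum_{i:\,u\in V_i}\sigma_i .
\]
For $|s|\le1$ we have $\E e^{sX_u}\le(1+(\cosh s-1)/Q)^R\le e^{Rs^2/Q}$. By Jensen's inequality, $\E\max_u|X_u|\le\ln(2n)/s+Rs/Q$ for $0<s\le1$. The choice $s=\sqrt{Q\ln(2n)/R}$ gives $\E X\le32\sqrt{Q\ln(2n)/R}\le\eta/2$.

Changing one $V_i$ changes $X$ by at most $1/R$. The bounded differences inequality \cite{mcd} therefore gives $\Pr\{X>\eta\}\le e^{-R\eta^2/2}\le1/n$.
\end{Proof}

Both $\RM(r,m)$ and the family of cosets of a sample are invariant under translations of $G$. So, after scaling and relabelling, a non-zero pseudo-codeword may be assumed to satisfy $x_0=\|\x\|_\infty=1$. We call such a vector \emph{normalized}. For a subspace $W$ of codimension at least $\ell$, put
\[
\Delta_W=\E\big[(1-\x(V\setminus\{0\}))_+\;\big|\;V\supseteq W\big].
\]

\begin{Lemma}\label{lem5}
Let $H$ contain an $\eta$-sample, where $0<\eta\le1/4$. Let $\x\in K(H)$ be normalized, with $\|\x\|_1\le4Q$.
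\begin{itemize}
\item[{\rm(a)}] Let $W$ have codimension $\ell+j$, where $1\le j\le\mu$, and let $Y\supseteq W$ be a union of at most $Q$ cosets of $W$. Then
\begin{equation}\label{quot}
1\le\x(W\setminus\{0\})+\x(Y^c)/Q+2^{j+2}\Delta_W .
\end{equation}
If $W$ is uniformly random of this codimension, then $\E\Delta_W\le\eta$.
\item[{\rm(b)}] If $0\in T$ and $|T|\le Q$, then $\x(T^c)\ge(1-10\sqrt\eta\,)Q$.
\end{itemize}
\end{Lemma}

\begin{Proof}
For (\ref{quot}), apply Lemma \ref{lem3} in $G/W$ with $\tau=1-\x(W\setminus\{0\})$, weighting each non-zero coset by the sum of $\x$ over it. Next, (\ref{cone}) gives $\x(V_i\setminus\{0\})\ge1$ for all $i$. By (\ref{sample}),
\[
\E\Delta_W=1-\E\min\{1,\x(V\setminus\{0\})\}\le\eta .
\]

For (b), choose $j\ge1$ with $\sqrt\eta\le2^{-j}<2\sqrt\eta$. If $j\le\mu$, take $Y=T+W$ in (\ref{quot}) and average over $W$. Since $\E\,\x(W\setminus\{0\})\le2^{-j}\|\x\|_1/Q$, we obtain
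\[
1\le\x(T^c)/Q+2^{2-j}+2^{j+2}\eta .
\]
If $j>\mu$, the same inequality follows from (a) with $W=\{0\}$. The last two terms add up to $4(s+1/s)\sqrt\eta$, where $s=2^{-j}/\sqrt\eta\in[1,2)$. This is at most $10\sqrt\eta$.
\end{Proof}

The next lemma is the main step. The matrix in it need not span the whole dual code.

\begin{Lemma}\label{lem6}
Suppose that all rows of $H$ lie in $\RM(r,m)^\perp$ and that $H$ contains an $\eps^2$-sample. Then every minimal $\x\in K(H)$ with $w_P(\x)\le(1+\eps)d$ is a multiple of the incidence vector of an $(m-r)$-flat.
\end{Lemma}

\begin{Proof}
Let $\x$ be normalized and put $M=\|\x\|_1$. Since $\|\x\|_2^2\le M$, we have $M\le w_P(\x)\le(1+\eps)d\le4Q$. So Lemma \ref{lem5} applies with $\eta=\eps^2$.

\medskip\noindent\emph{Step 1: $\x$ is close to a binary vector.}
Let $T\ni0$ index $Q$ largest coordinates. By Lemma \ref{lem5}(b), $\x(T^c)\ge(1-10\eps)Q$. If $M<Q$, then $\x(T)\le10\eps Q$, and Lemma \ref{lem2} gives $w_P(\x)\ge(1-10\eps)^2Q/(10\eps)>4Q$, a contradiction. So $M\ge Q$, and Lemma \ref{lem2} gives
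\[
2(1+\eps)\ge w_P(\x)/Q\ge1+\x(T^c)/\x(T).
\]
Thus $\x(T)\ge(1-12\eps)Q$ and $M\ge(1-11\eps)d$. It follows that
\[
\sum_ux_u(1-x_u)=\frac{M}{w_P(\x)}\,\big(w_P(\x)-M\big)\le12\eps d .
\]
Let $A=\{u:x_u>1/2\}$, and note that $0\in A$. Since $\min\{s,1-s\}\le2s(1-s)$ on $[0,1]$,
\begin{equation}\label{near}
\|\x-\one_A\|_1\le24\eps d,\qquad(1-35\eps)d\le|A|\le(1+25\eps)d .
\end{equation}

\medskip\noindent\emph{Step 2: $A$ is almost closed under addition.}
Let $N$ be the number of pairs $(u,v)\in A^2$ with $u+v\notin A$. We claim that
\begin{equation}\label{sums}
N\le8000\,\eps d^2 .
\end{equation}
If $\mu=1$, then $|G|=d$ and $N\le|A|\,|A^c|\le35\eps d^2$.

Let $\mu\ge2$ and $j=\min\{\mu-1,3\}$. Let $W$ be a uniformly random subspace of codimension $\ell+j$. For distinct non-zero vectors $z,z'$,
\begin{equation}\label{prob}
\frac1{16Q}\le\Pr\{z\in W\}\le\frac1{2Q},\qquad
\Pr\{z'\in W\mid z\in W\}\le\frac1{8Q}.
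\end{equation}
Indeed, these probabilities equal $(|W|-1)/(n-1)$ and $(|W|-2)/(n-2)$, and $|W|=2$ unless $j=3$. If $W\cap A=\{0\}$, let $g$ be the number of cosets of $W$ that contain exactly two points of $A$. Otherwise let $g=0$. We estimate $\E g$ from both sides.

Take $u,v\in A$ with $u+v\notin A$; then $u\ne v$. Condition on $u+v\in W$. The coset $u+W$ is counted by $g$ unless $W$ contains an element of $A\setminus\{0\}$ or of $u+(A\setminus\{u,v\})$. These are at most $2|A|\le6Q$ non-zero vectors, all different from $u+v$. By (\ref{prob}), the coset is counted with conditional probability at least $1/4$. There are $N/2$ unordered pairs $\{u,v\}$, and a counted coset determines its pair. So
\begin{equation}\label{glow}
\E g\ge\frac N2\cdot\frac1{16Q}\cdot\frac14=\frac{N}{128Q}.
\end{equation}

Now put $g'=\min\{g,Q-1\}$. Since $2g\le|A|-1<3Q$ and $Q$ is even, we have $g\le3Q/2-1\le2(Q-1)$. Hence $g\le2g'$.

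Suppose that $W\cap A=\{0\}$. Form $Y$ from $W$ and $g'$ of the counted cosets. Then add further cosets that meet $A$, until $Y$ has $Q$ cosets or covers $A$. Either $A\subseteq Y$ or $|A\cap Y|\ge Q+g'$. In both cases (\ref{near}) gives $|A\setminus Y|\le Q-g'+50\eps Q$. Since $\x(A^c)\le48\eps Q$, we get $\x(Y^c)\le Q-g'+98\eps Q$. Inequality (\ref{quot}) now yields
\[
g'\le Q\big(\x(W\setminus A)+98\eps+32\Delta_W\big).
\]
This also holds when $W\cap A\ne\{0\}$, because then $g'=0$. By (\ref{prob}), $\E\,\x(W\setminus A)\le24\eps$. Therefore
\[
\E g\le2Q(122\eps+32\eps^2)\le250\eps Q .
\]
Together with (\ref{glow}), this proves (\ref{sums}).

\medskip\noindent\emph{Step 3: $A$ is close to a subspace.}
A set that is almost closed under addition is close to a subgroup. This goes back to Fournier \cite{fou}, and we include the short argument. Put $\delta=10^{-4}$, so that $N\le\delta|A|^2$ by (\ref{near}) and (\ref{sums}). Define
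\[
f(z)=\frac{|\{u\in A:u+z\notin A\}|}{|A|}=\frac{|A\triangle(A+z)|}{2|A|}.
\]
Then $f(z+z')\le f(z)+f(z')$ and $\sum_{z\in G}(1-f(z))=|A|$. Hence
\[
\sum_{z\notin A}(1-f(z))=\sum_{z\in A}f(z)=N/|A|\le\delta|A| .
\]
Let $U=\{z\in G:f(z)\le1/4\}$ and $D=\{z\notin A:f(z)\le3/4\}$. The last display gives $|A\setminus U|\le4\delta|A|$ and $|D|\le4\delta|A|$.

Let $z$ be a sum of two elements of $U$, so that $f(z)\le1/2$. If $u\in A$ and $u+z\notin A$, then $u\in A\setminus U$ or $u+z\in D$. Thus $f(z)\le8\delta\le1/4$, and $U$ is a subspace. Also $U\setminus A\subseteq D$, so $|A\triangle U|\le8\delta|A|$. With (\ref{near}) this gives
\begin{equation}\label{l1}
\|\x-\one_U\|_1\le d/1000=Q/500 .
\end{equation}
So $|U|$ is within $d/1000$ of $M$. Being a power of 2, it equals $d$.

\medskip\noindent\emph{Step 4: every coordinate of $\x$ is close to that of $\one_U$.}
This is a local correction argument in the style of \cite{blr}. Let $\mathbf e$ be the vector of absolute values of the coordinates of $\x-\one_U$. Fix $a\in G$, and put $F_i=a+V_i$ and $L_i=\min\{1,\mathbf e(F_i\setminus\{a\})\}$. By (\ref{sample}) and (\ref{l1}),
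\[
\frac1R\sum_iL_i\le\frac1{500}+\eps^2\le\frac1{400}.
\]
We show that $e_a\le L_i$ for at least a fraction $1/20$ of the indices $i$. This gives $e_a\le1/20$.

Let $a\notin U$. If $F_i$ misses $U$, then $e_a=x_a\le L_i$ by (\ref{cone}). This happens exactly when $V_i$ misses $a+U$. To bound the corresponding probability for $V$, take a basis $u_1,\ldots,u_{\ell+1}$ of $U$ and a uniformly random linear map $\pi:G\to\F_2^\ell$. With probability more than $1/4$, the vectors $\pi(u_1),\ldots,\pi(u_{\ell-1}),\pi(a)$ are independent. Given this, with probability $1/4$ both $\pi(u_\ell)$ and $\pi(u_{\ell+1})$ lie in the span of $\pi(u_1),\ldots,\pi(u_{\ell-1})$. Then $\pi$ is onto and its kernel misses $a+U$. Conditioned on $\pi$ being onto, its kernel is distributed as $V$. So $V$ misses $a+U$ with probability at least $1/16$. Applying (\ref{sample}) to $\y=\one_{a+U}$ shows that the required fraction is at least $1/16-\eps^2$.

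Let $a\in U$. If $|V_i\cap U|=2$, then $F_i\cap U=\{a,b\}$ for some $b\neq a$. Inequality (\ref{cone}) at $b$ gives
\[
e_a=1-x_a\le(1-x_b)+\x(F_i\setminus U)=\mathbf e(F_i\setminus\{a\}),
\]
and so $e_a\le L_i$. The variable $|V\cap U|-1$ takes values in $\{1,3,7,\ldots\}$ and has mean less than 2. It therefore equals 1 with probability at least $1/2$. For $\y=\frac12\one_{U\setminus\{0\}}$, the quantity $\min\{1,\y(V)\}$ is $1/2$ on this event and 1 otherwise. By (\ref{sample}), the required fraction is at least $1/2-2\eps^2$.

\medskip\noindent\emph{Step 5: $\x$ is a multiple of $\one_U$.}
Put $\x'=\x-\frac14\one_U$. By Step 4, the coordinates of $\x'$ lie in $[1/2,3/4]$ on $U$ and in $[0,1/4]$ off $U$. We check (\ref{cone}) for $\x'$ and an arbitrary row of $H$ with support $F$. Since $\one_U\in\RM(r,m)$, the number $|F\cap U|$ is even. If it is 0, the inequalities are unchanged. Otherwise there are three cases.
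\begin{itemize}
\item If $a\in F\setminus U$, the left side is at most $1/4$ and the right side is at least 1.
\item If $a\in F\cap U$ and $|F\cap U|=2$, both sides have decreased by $1/4$.
\item If $a\in F\cap U$ and $|F\cap U|\ge4$, the left side is at most $3/4$ and the right side is at least $3/2$.
\end{itemize}
So $\x'\in K(H)$. Since $\x=\x'+\frac14\one_U$ is minimal, it is a multiple of $\one_U$.
\end{Proof}

We now prove Theorem \ref{th2}. Lemma \ref{lem4} with $\eta=\eps^2$ gives a sample of $O(d\log n)$ subspaces. Their cosets form $O(d^2\log n)$ rows of $H_{r,m}$. By Lemma \ref{lem6}, every parity-check matrix of $\RM(r,m)$ containing these rows has property (G). Adding a basis of the dual code to the rows produces such a matrix. Property (G) implies $d_P(H)=d$ and $B_P(H)=A_d$, since minimum pseudo-codewords are minimal.

For the BSC, take $\eta=\min\{\eps^2,(20Q)^{-2}\}$, which gives $O(d^6\log n)$ rows. Suppose that a normalized $\x\in K(H)$ has $\x(E^c)\le\x(E)$ for some $E$ with $|E|\le Q-1$. Then $\|\x\|_1\le2Q$. Lemma \ref{lem5}(b) with $T=E\cup\{0\}$ gives $\x(E^c)\ge Q-1/2>\x(E)$, a contradiction. \hfill$\Box$

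\subsection*{C. Proof of Corollary \ref{co2}}

There is a matrix $H_0$ with $O(d^2\log n)$ rows, all in $\RM(r,m)^\perp\subseteq C^\perp$, such that every non-zero $\x\in K(H_0)$ has $w_P(\x)\ge d$, with equality only for multiples of incidence vectors of $(m-r)$-flats. For $r\le m-2$, take the cosets of an $\eps^2$-sample and use Lemma \ref{lem6}. For $r=m-1$, take the all-one row. Then $\|\x\|_2^2\le\|\x\|_\infty\|\x\|_1\le\|\x\|_1^2/2$, with equality throughout only when $\x$ has exactly two non-zero entries and they are equal. For $r=m$, take no rows.

It remains to extend $H_0$ to a parity-check matrix of $C$ such that every $(m-r)$-flat $U$ with $\one_U\notin C$ meets the support of some row in exactly one point. Such a row excludes $\one_U$ from the cone.

If $\one_U\notin C$, then no non-zero codeword of $C$ is supported in $U$, because $|U|=d$. So the restriction of $C^\perp$ to $U$ is all of $\F_2^U$. The matrix of all dual codewords therefore has the required row.

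If $C^\perp$ is spanned by incidence vectors of flats, add to $H_0$ only a basis of such vectors. When $\one_U\notin C$, one of these flats meets $U$ in an odd number of points. The intersection is a flat, so it is a single point.

Finally, let $C$ be spanned by a set of monomials of largest degree $r$. Then $C\subseteq\RM(r,m)$, and a monomial of degree $r$ has weight $2^{m-r}$. The coefficient of $\prod_{i\in J}X_i$ in a Boolean function is the sum of its values over the subspace of vectors supported in $J$. The code $C$ is defined by the vanishing of some of these coefficients, so $C^\perp$ is spanned by incidence vectors of subspaces. \hfill$\Box$

\subsection*{D. Proof of Theorem \ref{th3}}

(i) The lower bound holds because $C\subseteq K(H)$. If LP decoding fails, then $\langle\boldsymbol\lambda,\x\rangle\le0$ for some minimal $\x$. If $\x$ is a multiple of a codeword, ML decoding fails too, apart from ties, which have probability 0. By (G), $P_{LP}\le P_{ML}+P'$, where $P'$ is the probability that $\langle\boldsymbol\lambda,\x\rangle\le0$ for some $\x\ge\mathbf 0$ with $w_P(\x)\ge(1+\eps)d$.

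Define $\beta\in(0,1)$ by $(1-\beta)^2(1+\eps)=1+\eps/2$, and put $\xi_i=(1-\beta-\lambda_i)_+$. For such an $\x$,
\[
(1-\beta)\|\x\|_1\le\langle\boldsymbol\xi,\x\rangle\le\|\boldsymbol\xi\|_2\|\x\|_2 ,
\]
and so $\|\boldsymbol\xi\|_2^2\ge(1+\eps/2)d$. Let $b=\beta\sqrt\rho$ and take $\kappa\ge2/\beta^2$, so that $b^2/2\ge r+1$. With $\varphi$ the standard normal density,
\[
\E e^{\rho\xi_i^2/2}\le1+\int_0^\infty e^{s^2/2}\varphi(s+b)\,ds=1+\frac{\varphi(b)}b\le1+2^{-r}.
\]
Since $n=2^rd$, Markov's inequality gives $P'\le\exp(d-(1+\eps/2)d\rho/2)$. On the other hand, a single minimum codeword gives
\[
P_{ML}\ge\Pr\{z_1>\sqrt{d\rho}\,\}\ge\frac{e^{-d\rho/2}}{6\sqrt{d\rho}} .
\]
Hence $P'/P_{ML}\le6\sqrt{d\rho}\,\exp(d-\eps d\rho/4)$. This is at most $e^{-\eps d\rho/8}$ when $\rho$ exceeds a large enough absolute constant.

(ii) For $m\ge5r$ we have $k=\sum_{i\le r}\binom mi\le2^{0.73m}\le d$. The union bound gives $P_{ML}\le2^ke^{-d\rho/2}\le(2e^{-r/2})^d\to0$.

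Let $w=2^{r+1}$ and $E=\{i:\lambda_i\le-0.1\}$. Each coordinate lies in $E$ with probability
\[
p=\Pr\{z_1\ge1.1\sqrt r\,\}=e^{-0.605r+o(r)} .
\]
Since $\ln2>0.605$, we have $np\ge wp\to\infty$. By Chebyshev's inequality, $|E|\ge np/2$ and $\sum_i\lambda_i\le2n$ with probability tending to 1. Let $\x$ equal $w-1$ on $E$ and 1 elsewhere. By Remark \ref{re1}, $\x$ is a pseudo-codeword for every parity-check matrix. On the above event,
\[
\langle\boldsymbol\lambda,\x\rangle\le2n-0.05(w-2)np<0
\]
for large $r$. Thus $P_{LP}\to1$. \hfill$\Box$

\section{Conclusions}

For Reed--Muller and polar codes, the existence question of Xia and Fu has a positive answer, and $O(d^2\log n)$ redundant rows are enough. For Reed--Muller codes with $d\ge4$, these rows also create a pseudo-weight gap proportional to $d$. The error probabilities of LP and ML decoding then nearly coincide from an SNR of order $r+1$ onwards.

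Several questions remain. We have not found the exact minimum number of rows, or a deterministic construction with polynomially many rows. We made no attempt to optimize $\eps$, and its best value is unknown. For the finite geometry codes with $q>2$ and $\ell\ge2$, Theorem \ref{th1} does not decide whether $d_P(H)=d$.

\end{document}
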